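\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sigmam}{\bm{\Sigma}}
\newcommand{\Thetam}{\bm{\Theta}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{Laplacian Constrained Precision Matrix Estimation:\\
A Short Proof of High Dimensional Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

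\begin{abstract}
Pavez (2022) proved that the maximum likelihood estimator of a graph Laplacian
on $p$ nodes, computed from $n$ sub-Gaussian samples, has symmetrized Stein loss
$O(\sqrt{\log(p)/n})$ for every connected graph. We give a simpler,
self-contained proof with explicit constants. The estimator is compared with a
slightly shrunken copy of the true Laplacian. The error term that earlier proofs
have to estimate then has a sign, and the deterministic part of the proof takes
one line. The same line gives consistency under a fourth moment condition, and
removes the dependence on the largest correlation from the known bound for
generalized Laplacians.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to learn a weighted graph from signals on its nodes is to fit a
Gaussian model whose precision matrix is a combinatorial graph Laplacian (CGL).
Given $\xv_1,\dots,\xv_n\in\R^p$ and a set $\Ec$ of admissible edges, the CGL
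estimator (CGLE) of \citet{egilmez} is
\begin{equation}\label{eq:cgle}
 \widehat{\Lm}=\operatorname*{arg\,min}_{\Lm\in\Lc_p(\Ec)} f(\Lm),
 \qquad f(\Lm)=\tr(\Lm\Sm)-\log{\det}^{\dagger}(\Lm).
\end{equation}
The minimum is over Laplacians of connected graphs that use only edges of $\Ec$,
the matrix $\Sm$ is $n^{-1}\sum_k\xv_k\xv_k^\top$, and ${\det}^{\dagger}$
multiplies the nonzero eigenvalues.

Although \eqref{eq:cgle} has no penalty, it remains accurate when $p$ is far
larger than $n$. The main theorem of \citet[Theorem~3]{pavez} bounds its
symmetrized Stein loss by $O(\sqrt{\log(p)/n})$, whatever the true Laplacian
$\Lm^\star$. The proof arrives at an error term that pairs
$\Lm^\star-\widehat{\Lm}$ with the sampling noise. Since $\widehat{\Lm}$ depends
on that noise and has unknown size, most of the argument is spent controlling
this term. We show that the work can be avoided: the feasible set is a cone, so
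we may compare $\widehat{\Lm}$ with $(1-\epsilon)\Lm^\star$, and then the error
term containing $\widehat{\Lm}$ is nonpositive. This observation gives the
following.
\begin{itemize}
\item A short proof of the consistency theorem at full strength
(Theorem~\ref{th:main}). We also recover the accompanying results on existence
and on trees (Theorems~\ref{th:exist} and~\ref{th:tree}).
\item Consistency for data with only four moments (Theorem~\ref{th:heavy}).
\item The rate $O(\sqrt{\log(p)/n})$ for generalized graph Laplacians (GGL), with
no dependence on the population correlations (Theorem~\ref{th:ggl}).
\end{itemize}
Our proofs invoke no result from the literature on these estimators and no
external concentration theorem. Table~\ref{tab} compares the deterministic steps
with those of earlier proofs.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prel} sets
up notation. Sections~\ref{sec:exist} and~\ref{sec:consis} treat existence and
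consistency, with the main proof in Section~\ref{sec:proof}.
Section~\ref{sec:conc} concludes, and the appendices prove the two extensions.

\begin{table}[ht]
\centering\small
\caption{Deterministic steps in proofs of the rate $\sqrt{\log(p)/n}$.}
\label{tab}
\begin{tabular}{|llll|}
\hline
Step & \citet{soloff}, GGL & \citet{pavez}, CGL & Here, both\\ \hline
Optimality & derivative toward the truth & KKT system & derivative toward $\alpha\Lm^\star$\\
Error term & H\"older, triangle inequality & H\"older, triangle inequality & has a sign\\
Size of estimate & $\ell_1$--trace lemma, then the loss & bounded by the loss & not needed\\
Last step & solve for the loss & solve for the loss & not needed\\ \hline
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Existence and optimality.}
\citet{ying} showed that the CGLE exists almost surely for Gaussian data.
\citet{pavez} gave the exact criterion under edge constraints, using the matrix
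tree theorem. The optimality conditions of \eqref{eq:cgle} were expressed through
effective resistances by \citet{pavezortega}, and \citet{rottger} studied the
dual problem.

\paragraph{Consistency.}
The closest work is \citet{pavez}, and we know of no other proof of its main
theorem. \citet{ying} obtain Frobenius norm rates for a penalized estimator under
sparsity. Recent papers address sparsification of the CGLE \citep{echave} and
faster alternatives to it \citep{kjellson}.

\paragraph{Comparison with the GGL estimator.}
A GGL is a positive definite matrix with nonpositive off-diagonal entries. The
likelihood estimator over this class was introduced by \citet{slawski}.
\citet{soloff} bounded its symmetrized Stein loss by
$O((1-\rho)^{-1}\sqrt{\log(p)/n})$, where $\rho$ is the largest population
correlation. Their proof starts from the first order condition
\eqref{eq:opt} below, as does ours. Our contribution is the point at which this
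condition is evaluated. For the different task of recovering a sparse graph,
\citet{kelner} give guarantees in this class without condition number bounds.

\paragraph{Concentration.}
The probabilistic part of our proof is not new. It is the textbook derivation of
Bernstein's inequality \citep[Chapter~2]{blm}, followed by the union bound over
edges used by \citet{pavez}. We write it out, where the earlier proofs cite a
lemma of \citet{jankova}. Theorem~\ref{th:heavy} uses the known fact that lower
tails of sums of squares require only fourth moments \citep{maurer,oliveira}.

\section{Preliminaries}\label{sec:prel}

Let $p\ge2$. For an edge $e=(i,j)$ with $i<j$, let $\gv_e\in\R^p$ be the $i$th
standard basis vector minus the $j$th. The feasible set in \eqref{eq:cgle} is
\[
 \Lc_p(\Ec)=\Big\{\Lm=\sum_{e\in\Ec}w_e\gv_e\gv_e^\top:\ w_e\ge0,\
 \operatorname{rank}\Lm=p-1\Big\}.
\]
It is convex, closed under multiplication by positive scalars, and nonempty
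exactly when $\Ec$ connects the $p$ nodes. Its elements are positive definite
operators on $\one^\perp$. On that space, ${\det}^\dagger(\Lm)$ and the
pseudoinverse $\Lm^\dagger$ are the usual determinant and inverse. We use the
normalized inner product
$\langle\mathbf A,\mathbf B\rangle=\tr(\mathbf A\mathbf B)/(p-1)$, so that
$\langle\Lm,\Lm^\dagger\rangle=1$.

Write $\Sigmam^\star=(\Lm^\star)^\dagger$ and
$\widehat{\Sigmam}=\widehat{\Lm}^\dagger$. The effective resistance of $e$ in the
true graph is $r_e^\star=\gv_e^\top\Sigmam^\star\gv_e>0$, and its sample version
is $h_e=\gv_e^\top\Sm\gv_e$. A feasible $\Lm$ with weights $w_e\ge 0$ satisfies
\begin{equation}\label{eq:edges}
 \langle\Lm,\Sigmam^\star\rangle=\frac1{p-1}\sum_{e\in\Ec}w_er_e^\star,
 \qquad
 \langle\Lm,\Sm\rangle=\frac1{p-1}\sum_{e\in\Ec}w_eh_e.
\end{equation}

The gradient of $f$ at $\widehat{\Lm}$ is $\Sm-\widehat{\Sigmam}$. At a minimizer,
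the derivative along the segment toward any feasible $\Lm$ is nonnegative, so
$\langle\Lm-\widehat{\Lm},\Sm-\widehat{\Sigmam}\rangle\ge0$. Equivalently,
\begin{equation}\label{eq:opt}
 \langle\widehat{\Lm},\Sm\rangle+\langle\Lm,\widehat{\Sigmam}\rangle
 \le 1+\langle\Lm,\Sm\rangle
 \qquad\text{for all }\Lm\in\Lc_p(\Ec).
\end{equation}

\section{Existence}\label{sec:exist}

To keep the paper self-contained, we first reprove the criterion of
\citet[Theorem~1]{pavez}. An eigenvalue bound takes the place of the matrix tree
theorem.

\begin{theorem}\label{th:exist}
Let $\Ec$ be connected. The minimum in \eqref{eq:cgle} is attained if and only if
$h_e>0$ for every $e\in\Ec$. The minimizer is then unique.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:exist}}\label{sec:existproof}

\textbf{Part 1.} If $\widehat{\Lm}$ is a minimizer, then \eqref{eq:opt} with
$\Lm=\widehat{\Lm}+\gv_e\gv_e^\top$ gives
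$h_e\ge\gv_e^\top\widehat{\Sigmam}\gv_e>0$.

\medskip\noindent
\textbf{Part 2.} Suppose $c=\frac12\min_{e\in\Ec}h_e>0$. Since
$\tr\Lm=2\sum_ew_e$, we have $\tr(\Lm\Sm)\ge c\tr\Lm$. Hence
$f(\Lm)\ge\sum_i(c\lambda_i-\log\lambda_i)$, where the $\lambda_i$ are the $p-1$
nonzero eigenvalues of $\Lm$. Each summand is bounded below, and tends to infinity
as $\lambda_i\to0$ or $\lambda_i\to\infty$. On a nonempty sublevel set of $f$, all
$\lambda_i$ therefore lie in one interval $[a,b]\subset(0,\infty)$. The feasible
matrices with this property form a compact set on which $f$ is continuous, so the
minimum is attained. It is unique because $\log\det$ is strictly concave. \qed

\section{Consistency}\label{sec:consis}

The symmetrized Stein loss is
$L^{ss}(\Lm_1,\Lm_2)=\frac12\langle\Lm_1-\Lm_2,\Lm_2^\dagger-\Lm_1^\dagger\rangle$.
Expanding the product gives
\begin{equation}\label{eq:loss}
 2L^{ss}(\widehat{\Lm},\Lm^\star)
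 =\langle\widehat{\Lm},\Sigmam^\star\rangle
 +\langle\Lm^\star,\widehat{\Sigmam}\rangle-2.
\end{equation}
We keep the distributional hypotheses of \citet{pavez}. Below,
$\|\cdot\|_{\Psi_2}$ is the sub-Gaussian norm.

\begin{assumption}\label{as}
The samples are independent copies of a centered vector $\xv$ such that:
\begin{enumerate}
\item its covariance is $\Sigmam^\star=(\Lm^\star)^\dagger$, for a connected CGL
$\Lm^\star$ with edge set $\Ec^\star$;
\item for some constants $c_0,c_1>0$, all $\uv\in\R^p$ and all $q\ge1$,
\[
 \E[|\uv^\top\xv|^q]^{1/q}\le c_0\sqrt q\,\|\uv^\top\xv\|_{\Psi_2},
 \qquad
 \|\uv^\top\xv\|_{\Psi_2}^2\le\E[(\uv^\top\xv)^2]/c_1.
\]
\end{enumerate}
\end{assumption}

Set $K=6c_0^2/c_1$. The main theorem reads as follows.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as} holds, $\Ec^\star\subset\Ec$, and
$n\ge144K^2\log p$. With probability at least $1-1/p^2$, the CGLE exists and
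\[
 L^{ss}(\widehat{\Lm},\Lm^\star)\le9K\sqrt{\frac{\log p}{n}}.
\]
\end{theorem}

This contains Theorem~3 of \citet{pavez}, which has unspecified constants and
probability $1-2/p^2$. The hypothesis made there that $h_e>0$ on $\Ec$ is here
part of the conclusion. The faster rate for a known tree
\citep[Theorem~4]{pavez} holds on the same event.

\begin{theorem}\label{th:tree}
In the setting of Theorem~\ref{th:main}, let $\Ec=\Ec^\star$ be a tree. Then
$L^{ss}(\widehat{\Lm},\Lm^\star)\le36K^2\log(p)/n$ with probability at least
$1-1/p^2$.
\end{theorem}

The proof of Theorem~\ref{th:main} has two further consequences. First, its
deterministic part needs only a lower bound on each $h_e$, which allows heavy
tails.

\begin{theorem}\label{th:heavy}
Replace item 2 of Assumption~\ref{as} by
$\E(\gv_e^\top\xv)^4\le\kappa(r_e^\star)^2$ for all $e\in\Ec$. Let
$\Ec^\star\subset\Ec$, $n\ge32\kappa\log p$ and $\delta>0$. With probability at
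least $1-1/p^2-\delta$, the CGLE exists and
\[
 L^{ss}(\widehat{\Lm},\Lm^\star)
 \le\sqrt{\frac{8\kappa\log p}{n}}+\sqrt{\frac{\kappa}{4n\delta}}.
\]
\end{theorem}

Second, the argument applies to other convex cones. Let $\widehat{\Thetam}$
minimize $\tr(\Thetam\Sm)-\log\det\Thetam$ over all GGL matrices. For these full
rank matrices, normalize the inner product and the loss by $p$ instead of $p-1$.

\begin{theorem}\label{th:ggl}
Replace item 1 of Assumption~\ref{as} by the condition that $\xv$ has covariance
$\Sigmam^\star=(\Thetam^\star)^{-1}$ for a GGL $\Thetam^\star$. Let
$n\ge576K^2\log p$. With probability at least $1-4/p^2$, the estimator
$\widehat{\Thetam}$ exists and
$L^{ss}(\widehat{\Thetam},\Thetam^\star)\le18K\sqrt{\log(p)/n}$.
\end{theorem}

Thus the dependence on $\rho$ can be dropped from both the error bound and the
sample size in \citet[Theorem~1]{soloff}. Its absence for the CGLE had been
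attributed to properties particular to CGL matrices \citep[Remark~1]{pavez}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

The deterministic part is the following inequality.

\begin{proposition}\label{prop}
Let $\Lm^\star\in\Lc_p(\Ec)$ and $\alpha>0$. If $h_e\ge\alpha r_e^\star$ for all
$e\in\Ec$, then $\widehat{\Lm}$ exists and
\[
 2L^{ss}(\widehat{\Lm},\Lm^\star)\le\frac1\alpha+\langle\Lm^\star,\Sm\rangle-2.
\]
\end{proposition}

\begin{proof}
Theorem~\ref{th:exist} gives existence. By \eqref{eq:edges}, and then by
\eqref{eq:opt} with $\Lm=\alpha\Lm^\star$,
\begin{equation}\label{eq:key}
 \alpha\langle\widehat{\Lm},\Sigmam^\star\rangle
 +\alpha\langle\Lm^\star,\widehat{\Sigmam}\rangle
 \;\le\;\langle\widehat{\Lm},\Sm\rangle
 +\langle\alpha\Lm^\star,\widehat{\Sigmam}\rangle
 \;\le\;1+\alpha\langle\Lm^\star,\Sm\rangle.
\end{equation}
Divide by $\alpha$ and use \eqref{eq:loss}.
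\end{proof}

The rest is a Chernoff bound. Put $\epsilon=6K\sqrt{\log(p)/n}\le1/2$. Fix $\uv$
with $\uv^\top\Sigmam^\star\uv>0$, and let
$Y=(\uv^\top\xv)^2/\uv^\top\Sigmam^\star\uv$, so that $\E Y=1$.
Assumption~\ref{as} with $q=2k$, together with $k^k\le3^kk!$, gives
$\E Y^k\le(2kc_0^2/c_1)^k\le k!\,K^k$. In particular $K\ge1$. For
$|t|\le1/(2K)$,
\[
 \E\exp(tY)\le1+t+\sum_{k\ge2}(K|t|)^k\le\exp(t+2K^2t^2).
\]
The ratio $\uv^\top\Sm\uv/\uv^\top\Sigmam^\star\uv$ is an average of $n$
independent copies of $Y$. Markov's inequality with $t=\pm\epsilon/(4K^2)$
therefore yields
\begin{equation}\label{eq:tail}
 \Prob\left(\left|\frac{\uv^\top\Sm\uv}{\uv^\top\Sigmam^\star\uv}-1\right|
 >\epsilon\right)
 \le2\exp\left(-\frac{n\epsilon^2}{8K^2}\right)\le\frac2{p^4}.
\end{equation}
Take $\uv=\gv_e$ for each of the at most $p^2/2$ edges. With probability at least
$1-1/p^2$,
\begin{equation}\label{eq:event}
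 (1-\epsilon)r_e^\star\le h_e\le(1+\epsilon)r_e^\star
 \qquad\text{for all }e\in\Ec.
\end{equation}
On this event $\langle\Lm^\star,\Sm\rangle\le1+\epsilon$ by \eqref{eq:edges}, and
Proposition~\ref{prop} with $\alpha=1-\epsilon$ gives
$2L^{ss}(\widehat{\Lm},\Lm^\star)\le\frac{\epsilon}{1-\epsilon}+\epsilon\le3\epsilon$.
\qed

\begin{remark}
With the unscaled choice $\Lm=\Lm^\star$, inequality \eqref{eq:opt} becomes
$2L^{ss}(\widehat{\Lm},\Lm^\star)\le
\langle\Lm^\star-\widehat{\Lm},\Sm-\Sigmam^\star\rangle$.
Both earlier proofs pass through this inequality, and need the last three rows of
Table~\ref{tab} to remove the estimator from its right side. Scaling replaces the
term $\langle\widehat{\Lm},\Sigmam^\star-\Sm\rangle$ by
$\langle\widehat{\Lm},\alpha\Sigmam^\star-\Sm\rangle$, which is nonpositive
however large $\widehat{\Lm}$ is.
\end{remark}

\subsection{Proof of Theorem~\ref{th:tree}}

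Like \citet{pavez}, we use the closed form of \citet{lu}, which we derive for
completeness. On a tree the vectors $\gv_e$ are a basis of $\one^\perp$, so
${\det}^\dagger(\Lm)$ is a constant times $\prod_ew_e$. Up to an additive
constant, $f(\Lm)=\sum_e(w_eh_e-\log w_e)$, and hence $\hat w_e=1/h_e$. For any
feasible $\Lm$, comparing the coefficients of $\gv_e$ in
\[
 \gv_e=\Lm\Lm^\dagger\gv_e
 =\sum_{e'\in\Ec}w_{e'}(\gv_{e'}^\top\Lm^\dagger\gv_e)\gv_{e'}
\]
gives $\gv_e^\top\Lm^\dagger\gv_e=1/w_e$. With $y_e=h_e/r_e^\star$, formula
\eqref{eq:loss} now reads
\[
 L^{ss}(\widehat{\Lm},\Lm^\star)
 =\frac1{2(p-1)}\sum_{e\in\Ec}\Big(\frac1{y_e}+y_e-2\Big)
 =\frac1{p-1}\sum_{e\in\Ec}\frac{(y_e-1)^2}{2y_e}.
\]
On the event \eqref{eq:event}, each of the $p-1$ terms of the last sum is at most
$\epsilon^2$. \qed

\section{Conclusion}\label{sec:conc}

High dimensional consistency of the CGLE follows from a scalar Chernoff bound and
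the first order condition at a single point, $(1-\epsilon)\Lm^\star$. The argument
needs only a convex cone on whose generators the sample covariance has small
relative error, and so it also covers generalized Laplacians. We have not
addressed which edge constraints, other than trees, allow a rate faster than
$\sqrt{\log(p)/n}$.

\begin{thebibliography}{99}

\bibitem[Boman et al.(2005)]{boman}
E.~G. Boman, D.~Chen, O.~Parekh and S.~Toledo.
On factor width and symmetric H-matrices.
\emph{Linear Algebra Appl.}, 405:239--248, 2005.

\bibitem[Boucheron et al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Echave-Sustaeta Rodr\'iguez et al.(2026)]{echave}
I.~Echave-Sustaeta Rodr\'iguez, A.~Abiad and F.~R\"ottger.
Spectral sparsification of Laplacian-constrained Gaussian and H\"usler--Reiss
graphical models. arXiv:2606.16681, 2026.

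\bibitem[Egilmez et al.(2017)]{egilmez}
H.~E. Egilmez, E.~Pavez and A.~Ortega.
Graph learning from data under Laplacian and structural constraints.
\emph{IEEE J. Sel. Top. Signal Process.}, 11(6):825--841, 2017.

\bibitem[Jankov\'a and van de Geer(2015)]{jankova}
J.~Jankov\'a and S.~van de Geer.
Confidence intervals for high-dimensional inverse covariance estimation.
\emph{Electron. J. Stat.}, 9(1):1205--1229, 2015.

\bibitem[Kelner et al.(2019)]{kelner}
J.~Kelner, F.~Koehler, R.~Meka and A.~Moitra.
Learning some popular Gaussian graphical models without condition number bounds.
arXiv:1905.01282, 2019.

\bibitem[Kjellson et al.(2026)]{kjellson}
C.~Kjellson, C.~Altafini and E.~Tegling.
Fast graph Laplacian estimation using effective resistance.
arXiv:2609.23668, 2026.

\bibitem[Lu et al.(2018)]{lu}
K.-S. Lu, E.~Pavez and A.~Ortega.
On learning Laplacians of tree structured graphs.
\emph{IEEE Data Science Workshop}, 2018.

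\bibitem[Maurer(2003)]{maurer}
A.~Maurer.
A bound on the deviation probability for sums of non-negative random variables.
\emph{J. Inequal. Pure Appl. Math.}, 4(1), 2003.

\bibitem[Oliveira(2016)]{oliveira}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least
squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\bibitem[Pavez(2022)]{pavez}
E.~Pavez.
Laplacian constrained precision matrix estimation: existence and high dimensional
consistency. \emph{AISTATS}, PMLR 151:9711--9722, 2022. arXiv:2111.00590.

\bibitem[Pavez and Ortega(2019)]{pavezortega}
E.~Pavez and A.~Ortega.
An efficient algorithm for graph Laplacian optimization based on effective
resistances. \emph{Asilomar Conference on Signals, Systems, and Computers},
51--55, 2019.

\bibitem[R\"ottger et al.(2023)]{rottger}
F.~R\"ottger, S.~Engelke and P.~Zwiernik.
Total positivity in multivariate extremes.
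\emph{Ann. Statist.}, 51(3), 2023. arXiv:2112.14727.

\bibitem[Slawski and Hein(2015)]{slawski}
M.~Slawski and M.~Hein.
Estimation of positive definite M-matrices and structure learning for attractive
Gaussian Markov random fields. \emph{Linear Algebra Appl.}, 473:145--179, 2015.

\bibitem[Soloff et al.(2020)]{soloff}
J.~A. Soloff, A.~Guntuboyina and M.~I. Jordan.
Covariance estimation with nonnegative partial correlations.
arXiv:2007.15252, 2020.

\bibitem[Ying et al.(2021)]{ying}
J.~Ying, J.~V. de M.~Cardoso and D.~P. Palomar.
Minimax estimation of Laplacian constrained precision matrices.
\emph{AISTATS}, PMLR 130:3736--3744, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:heavy}}

Let $Y_e=(\gv_e^\top\xv)^2/r_e^\star$ and
$\epsilon=\sqrt{8\kappa\log(p)/n}\le1/2$. Since $\exp(-z)\le1-z+z^2/2$ for
$z\ge0$, we have $\E\exp(-tY_e)\le\exp(-t+\kappa t^2/2)$ for $t\ge0$. Markov's
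inequality with $t=\epsilon/\kappa$ gives
\[
 \Prob\big(h_e<(1-\epsilon)r_e^\star\big)
 \le\exp\big(-n\epsilon^2/(2\kappa)\big)=p^{-4}.
\]
Next, $\langle\Lm^\star,\Sm\rangle$ is an average of $n$ independent copies of
$Z=(p-1)^{-1}\sum_ew_e^\star r_e^\star Y_e$. Because
$\langle\Lm^\star,\Sigmam^\star\rangle=1$, the variable $Z$ is a convex
combination of the $Y_e$. Thus $\E Z=1$ and $\E Z^2\le\kappa$. By Chebyshev's
inequality, $\langle\Lm^\star,\Sm\rangle\le1+\sqrt{\kappa/(n\delta)}$ with
probability at least $1-\delta$. Take a union bound and apply
Proposition~\ref{prop} with $\alpha=1-\epsilon$, using
$1/\alpha-1\le2\epsilon$. \qed

\section{Proof of Theorem~\ref{th:ggl}}

Every GGL $\Thetam$ is a sum of matrices $\vv\vv^\top$ in which $\vv$ has at most
two nonzero entries. This is known \citep{boman}, and we recall a proof. The
vector $\uv=\Thetam^{-1}\one$ is the unique minimizer of
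$\uv^\top\Thetam\uv-2\,\one^\top\uv$. Taking entrywise absolute values cannot
increase this function, so $\uv\ge0$. Then
$\Theta_{ii}u_i\ge(\Thetam\uv)_i=1$ shows that every $u_i$ is positive. With
$\mathbf U=\operatorname{diag}(\uv)$, the matrix $\mathbf U\Thetam\mathbf U$ has
nonpositive off-diagonal entries and row sums $u_i$. It therefore equals
$\mathbf U+\sum_ew_e\gv_e\gv_e^\top$ for some $w_e\ge0$, and multiplying on both
sides by $\mathbf U^{-1}$ gives the decomposition.

Let $\epsilon=6K\sqrt{\log(p)/n}\le1/4$ and $\mathbf N=\Sm-\Sigmam^\star$. In each
of the at most $p^2/2$ coordinate planes, choose a basis $\mathbf a,\mathbf b$
that is orthonormal for the inner product defined by $\Sigmam^\star$. The bound
\eqref{eq:tail} does not depend on the form of the covariance, so it applies to
$\mathbf a$, $\mathbf b$ and $\mathbf a\pm\mathbf b$. With probability at least
$1-4/p^2$, all these vectors $\uv$ satisfy
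$|\uv^\top\mathbf N\uv|\le\epsilon\,\uv^\top\Sigmam^\star\uv$. Polarization then
gives $|\mathbf a^\top\mathbf N\mathbf b|\le(2\epsilon+2\epsilon)/4=\epsilon$. For
any $\vv=s\mathbf a+t\mathbf b$, it follows that
\[
 |\vv^\top\mathbf N\vv|\le\epsilon(|s|+|t|)^2
 \le2\epsilon\,\vv^\top\Sigmam^\star\vv.
\]
Summing over the decomposition, we obtain for every GGL $\Thetam$
\[
 (1-2\epsilon)\langle\Thetam,\Sigmam^\star\rangle
 \le\langle\Thetam,\Sm\rangle
 \le(1+2\epsilon)\langle\Thetam,\Sigmam^\star\rangle.
\]
In particular $\tr(\Thetam\Sm)\ge\frac12\lambda_{\min}(\Sigmam^\star)\tr\Thetam$,
so $\widehat{\Thetam}$ exists by the compactness argument of
Section~\ref{sec:existproof}. The GGL matrices form a convex cone. Hence
\eqref{eq:opt}, \eqref{eq:loss} and \eqref{eq:key} hold with $\Thetam$ in place of
$\Lm$ and with $\alpha=1-2\epsilon$. They give
$2L^{ss}(\widehat{\Thetam},\Thetam^\star)
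\le\frac{2\epsilon}{1-2\epsilon}+2\epsilon\le6\epsilon$. \qed

\end{document}
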